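# Sharp Accuracy Limits for Safe Learning-based Observers with Ball- or Box-Constrained Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning-based observers expand an unknown nonlinearity in fixed basis functions, confine the coefficients to a ball or a box, and require a stable observer for every admissible coefficient. We show that this requirement puts a floor under the worst-case error, which no number or choice of basis functions removes. Consider nonlinearities of $d$ variables that may enter every state equation and have a small Lipschitz constant $\ell$. The floor has order $\ell^{1+2/d}$ for a ball. For a box it is $\exp(-\Theta(1/\ell))$ when $d\ge2$, and zero when $d=1$. The lower bounds assume only that each model has its own constant gain that prevents exponential growth of the linearized error along periodic state sequences. If the nonlinearity depends on an unmeasured direction, the bound for the ball also holds whenever each model has a globally convergent observer, of any structure. For the ball with constant gains, we also find the floor for every Hölder exponent $s\ge1$. It vanishes exactly when $s>1+d/2$.

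## 1 Introduction

Learning-based observers rely on two arguments. Universal approximation says that a large basis expansion represents the unmodeled dynamics accurately. Robust design says that a bound on the coefficients allows one to choose a gain before they are known. This paper asks whether the two arguments can be used together.

In [1], Chakrabarty and Benosman design an initial gain that gives local input-to-state stability (ISS) for every true coefficient in a Euclidean ball. They tune the coefficients by Bayesian optimization, over a box in their example, and then redesign the gain. Related designs based on linear matrix inequalities appear in [2, 3]. These guarantees degrade with the approximation error, and leave open how small that error can be while the design stays feasible. In [4], the authors prove a lower bound for learning state estimators that comes from a lack of information. The obstruction studied here remains when an oracle selects the coefficients.

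In approximation theory, suitably constrained deep networks can approximate all Lipschitz functions [5, 6], whereas norm balls in linear spaces are more restrictive. In [7], the authors prove slow approximation of Lipschitz functions by balls of kernel and shallow-network spaces. In [8], the authors identify the smoothness gap $d/2$ needed to place a Hilbert space between two Hölder spaces.

Boxes are dual to embeddings of transportation cost into $L_1$. Naor and Schechtman [9] proved a distortion bound of order $\sqrt{\ln m}$ on the $m\times m$ grid. Gartland, Ostrovskii, Rabani and Young [10] obtain the order $\ln m$, matching the constructions in [11, 12].

### Contributions

The results in [7–10] start from a norm bound on the whole model family. The existence of observers supplies no evident bound of this kind. Stable matrices can have arbitrarily large norms, and the gain and Lyapunov function can change with the model. We prove two results that overcome this difficulty.

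- Theorem 1 limits the accuracy of any symmetric convex family in which no model has two equilibria with the same output, provided that the nonlinearity depends on an unmeasured direction.
- Theorem 2 treats families in which every model has its own stabilizing constant gain. It shows that one component of all the models is uniformly Lipschitz, modulo a space of bounded dimension.

We combine these with random-sign arguments of the kind used in [7, 8, 10] to obtain the floors for balls and boxes. Our matching constructions need only a Lipschitz condition of the form used in [1]. Thus, for these coefficient sets, better Lyapunov functions and model-dependent gains cannot improve the order of the floor, or of its logarithm in the exponential cases.

The constructions show that accurate coefficients exist. We do not claim that they can be identified from output data.

### Organization

Section 2 states the problem, and Section 3 derives the necessary conditions. Sections 4 and 5 treat balls and boxes. Section 6 gives a numerical instance, and Section 7 concludes.

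### Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_\infty$ is the supremum norm of a function. The letter $\sigma$ denotes independent uniform signs, and $\mathsf E$ is the expectation over them. Positive constants $c$, $K$ and $\ell_0$ depend only on $A,C,C_q$ and $s$, defined below, and $c,K$ may change between occurrences. They never depend on $\ell$, the basis functions, their number, or the coefficient set.

## 2 Problem Statement

### 2.1 Preliminaries

As in [1], the plant is
$$x_{t+1}=Ax_t+Bu_t+\phi(q_t),\qquad y_t=Cx_t,\qquad q_t=C_qx_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $q_t\in\mathbb R^d$ and known matrices. Nonlinearities are defined on $\mathbb Q=[0,1]^d$ and extended by nearest-point projection.

**Assumption 1.** The pair $(A,C)$ is observable, and $C_q$ has rank $d\ge1$.

Write $s=k+\alpha\ge1$, with $k$ an integer and $0<\alpha\le1$. Let $\mathcal H_s$ consist of the maps $\mathbb Q\to\mathbb R^n$ whose partial derivatives of orders $0,\dots,k$ are bounded by one, and whose derivatives of order $k$ are $\alpha$-Hölder with constant one.

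**Assumption 2.** For some $0<\ell\le1$, the unknown nonlinearity belongs to
$$\mathcal F_s(\ell)=\{b+\ell g:\ b\in\mathbb R^n,\ \|b\|\le1,\ g\in\mathcal H_s\}.$$

The case $s=1$ is the bounded Lipschitz setting of [1].

A *model family* consists of $\mathcal C^1$ basis functions $\psi_1,\dots,\psi_N:\mathbb Q\to\mathbb R^n$ and a compact convex set $\mathbb P=-\mathbb P\subset\mathbb R^N$. It may depend on $s$ and $\ell$, but not on $\phi$. Its models and its worst-case error are
$$\phi_p=\sum_{k=1}^Np_k\psi_k,\qquad \mathcal E_s=\sup_{\phi\in\mathcal F_s(\ell)}\ \min_{p\in\mathbb P}\|\phi-\phi_p\|_\infty .$$
The expansion $p^\top\psi$ of [1] is obtained by multiplying scalar basis functions by the coordinate vectors. The associated observer is
$$\hat x_{t+1}=A\hat x_t+Bu_t+\phi_p(\hat q_t)+L(C\hat x_t-y_t),\qquad \hat q_t=C_q\hat x_t .\tag{2}$$

Fix $L_0$ such that $A_L=A+L_0C$ is Schur, and let $P$ solve $A_L^\top PA_L-P=-I$. Fix $\Lambda>0$ with
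$$4\lambda_{\max}(P)\Lambda^2\|C_q\|^2+8\Lambda\|PA_L\|\|C_q\|\le1.\tag{3}$$
This is the condition of [1, Theorem 1], where $\Lambda$ is the product of the coefficient radius $\bar p_\star$ and $\mathfrak L_\psi=\max_{\mathbb Q}\|\nabla\psi\|$.

**Definition 1.** A model family is

- *certified* if every $\phi_p$, $p\in\mathbb P$, is $\Lambda$-Lipschitz;
- *stabilizable* if for each $p\in\mathbb P$ there is a gain $L_p$ such that every finite product of the matrices
$$M_p(q)=A+L_pC+D\phi_p(q)C_q,\qquad q\in\mathbb Q,$$
has spectral radius at most one;
- *distinguishable* if for no $p\in\mathbb P$ does (1), with $\phi=\phi_p$ and $u=0$, have two distinct equilibria with the same output.

For a certified family, (3) makes $x\mapsto A_Lx+\phi_p(C_qx)$ a contraction in the norm $(x^\top Px)^{1/2}$, uniformly in $p$. Certified families are therefore stabilizable and distinguishable.

The last two properties are necessary for natural notions of safety. If each model has a globally convergent observer of any structure, the family is distinguishable. If $B$ has rank $n$, every periodic state sequence is a trajectory. Stabilizability is then necessary for each model to have an observer (2) that is locally ISS along all its trajectories.

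### 2.2 From model error to estimation error

The next result explains why we study $\mathcal E_s$.

**Proposition 1.** Let $\phi\in\mathcal F_s(\ell)$, $p\in\mathbb P$, $\delta=\|\phi-\phi_p\|_\infty$ and $e_t=\hat x_t-x_t$.

(a) If the family is certified and $L=L_0$, then $\|e_t\|\le K(1-c)^t\|e_0\|+K\delta$.

(b) For every $L$, some initial state gives $e_0=0$ and $\|e_1\|=\delta$.

(c) If $(A,B)$ is controllable, then for every $L$ some input gives $\limsup_t\|e_t\|\ge\delta/(K+\|LC\|)$.

*Proof.* Part (a) follows from the contraction. Let $q^\star\in\mathbb Q$ maximize $\|\phi-\phi_p\|$, and write
$$e_{t+1}=(A+LC)e_t+\phi(\hat q_t)-\phi(q_t)+(\phi_p-\phi)(\hat q_t).\tag{4}$$
For (b), take $\hat x_0=x_0$ with $q_0=q^\star$.

For (c), regard $\hat x_{t+n}=x_{t+n}+e_{t+n}$ as a function of $u_t,\dots,u_{t+n-1}$. It is a surjective linear map plus a bounded continuous map, so it is surjective by Brouwer's theorem. Hence we can arrange $\hat q_t=q^\star$ infinitely often, and (4) gives the claim. ∎

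In particular, an ISS bound $\|e_t\|\le\beta(t,\|e_0\|)+\varepsilon$ over $\mathcal F_s(\ell)$ requires $\varepsilon\ge\mathcal E_s$, even if $p$ and $L$ are chosen with knowledge of $\phi$.

## 3 Necessary conditions for safety

### 3.1 Conditions for arbitrary observers

Let $D_\gamma(\mathbb P)$ be the largest $M$ for which some linear map $T$ satisfies
$$[-\gamma,\gamma]^M\subset T\mathbb P\subset[-1,1]^M .$$
This is the shattering dimension of linear functionals studied in [13]. By comparison of support functions, the first inclusion holds if every sign vector $\sigma$ has a $p\in\mathbb P$ with $\sigma_i(Tp)_i\ge\gamma$ for all $i$.

**Theorem 1.** Suppose that $\ker C\not\subset\ker C_q$. There is $c>0$ such that, for every distinguishable family and every $0<h\le c$,
$$\mathcal E_s\le c\ell h^s\quad\Longrightarrow\quad D_{c\ell h^{s-1}}(\mathbb P)\ge ch^{-d}.$$

*Proof.* Choose $v\in\ker C$ with $\|C_qv\|=1$, and a right inverse $R$ of $C_q$. Choose $0<a\le1$ such that $\|(I-A)Rq\|\le1/4$ on $[0,a]^d$. Place $M\ge ch^{-d}$ disjoint closed balls of radius $h$ in this cube, with centers $q_i$. Set
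$$x_i=Rq_i,\qquad x_i'=x_i+hv,\qquad q_i'=C_qx_i'.$$

Fix $i$. The states $x_i$ and $x_i'$ have the same output, so no model has both as equilibria. Hence the compact symmetric convex set
$$\big\{\big(\phi_p(q_i),\ \phi_p(q_i')-\phi_p(q_i)\big):p\in\mathbb P\big\}$$
omits the point $\big((I-A)x_i,\ h(I-A)v\big)$. Separation gives $(\xi_i,\nu_i)\ne0$ such that the functional
$$\mu_i(f)=\xi_i^\top f(q_i)+\nu_i^\top\big(f(q_i')-f(q_i)\big)$$
satisfies
$$|\mu_i(\phi_p)|\le\tfrac14\|\xi_i\|+Kh\|\nu_i\|\qquad(p\in\mathbb P).\tag{5}$$

Apply (5) to a best approximation of a constant unit vector parallel to $\xi_i$. This gives
$$(1-\mathcal E_s)\|\xi_i\|-2\mathcal E_s\|\nu_i\|\le\tfrac14\|\xi_i\|+Kh\|\nu_i\|.$$
Since $\mathcal E_s\le h\le1/4$, we obtain $\|\xi_i\|\le Kh\|\nu_i\|$. Thus $\nu_i\ne0$, and we normalize $\|\nu_i\|=1$. For small $h$ we then have $\|\xi_i\|\le1/2$, and (5) gives $|\mu_i(\phi_p)|\le K_1h$ for a constant $K_1$.

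Let $\eta$ be smooth and supported in the open unit ball, with $\eta(0)=1$. For a small constant $c_0$, each function
$$\phi^\sigma(q)=-c_0\ell h^s\sum_i\sigma_i\nu_i\,\eta\big((q-q_i)/h\big)$$
belongs to $\mathcal F_s(\ell)$, because the bumps have disjoint supports. It satisfies $\sigma_i\mu_i(\phi^\sigma)\ge c_0\ell h^s/2$. If $c\le c_0/12$, its best approximation therefore satisfies
$$\sigma_i\mu_i(\phi_p)\ge c_0\ell h^s/2-3\mathcal E_s\ge c_0\ell h^s/4\qquad\text{for all }i.$$
The map $(Tp)_i=\mu_i(\phi_p)/(K_1h)$ proves the claim. ∎

### 3.2 Conditions under gain redesign

For a bounded set $\Sigma$ of $n\times n$ matrices, let $\Sigma^k$ be its products of length $k$, and let $\rho$ denote spectral radius. We use Bochi's inequality [14]: there are $k_n$ and $K_n$, depending only on $n$, such that
$$\lim_{k\to\infty}\ \sup_{W\in\Sigma^k}\|W\|^{1/k}\le K_n\max_{1\le k\le k_n}\ \sup_{W\in\Sigma^k}\rho(W)^{1/k}.\tag{6}$$

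We also use Auerbach's maximal-volume argument. A compact set in a finite-dimensional space contains a basis of its span in which every element of the set has coordinates in $[-1,1]$. To obtain it, maximize the absolute determinant and apply Cramer's rule.

**Theorem 2.** For every stabilizable family there are a unit vector $\nu$, scalar $\mathcal C^1$ functions $g_1,\dots,g_N$, and a function space $U$ of dimension at most $K$, with the following property. For every $p\in\mathbb P$,
$$g_p:=\sum_kp_kg_k\ \text{ is $K$-Lipschitz},\qquad \nu^\top\phi_p-g_p\in U .$$

*Proof.* We first eliminate the gains. Put $X(p,q)=D\phi_p(q)C_q$, which is linear in $p$. Fix $q_0\in\mathbb Q$, and let $V_1=\{p:X(p,q_0)=0\}$. For $p\in\mathbb P\cap V_1$ we have $X(p,q)=M_p(q)-M_p(q_0)$. Every product of the matrices $M_p(q)$ has trace at most $n$ in absolute value. Expanding the differences gives
$$\big|\operatorname{tr}\big(X(p,q_1)\cdots X(p,q_k)\big)\big|\le n2^k\qquad(p\in\mathbb P\cap V_1,\ q_j\in\mathbb Q).\tag{7}$$

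Next we extend this bound to products involving different models. Given $V_j$, let
$$\Sigma_j=\{X(p,q):p\in\mathbb P\cap V_j,\ q\in\mathbb Q\}.$$
Choose a maximal-volume basis $X(p_{j,i},q_{j,i})$ from $\Sigma_j$, with $p_{j,i}\in\mathbb P\cap V_j$. It has at most $n^2$ elements. Define
$$V_{j+1}=\{p\in V_j:\ X(p,q_{j,i})=0\text{ for all }i\}.$$
Each step increases the codimension by at most $n^4$.

Select one basis element $X(p_j,q_j)$ at each level $j=1,\dots,k$. The vector $p^\sigma=k^{-1}\sum_j\sigma_jp_j$ lies in $\mathbb P\cap V_1$. Taking products in order of increasing $j$, polarization gives
$$\mathsf E\Big[\sigma_1\cdots\sigma_k\operatorname{tr}\prod_jX(p^\sigma,q_j)\Big]=k^{-k}\sum_{\pi}\operatorname{tr}\prod_jX(p_{\pi(j)},q_j),\tag{8}$$
where $\pi$ ranges over permutations. By construction, $X(p_i,q_j)=0$ for $i>j$. Only the identity permutation survives, and by (7) its trace is at most $n(2k)^k$ in absolute value. Expanding in the chosen bases, we conclude that
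$$|\operatorname{tr}(X_1\cdots X_k)|\le n(2kn^2)^k\qquad(X_j\in\Sigma_j).\tag{9}$$

Now let $V=V_{nk_n}$ and $\Sigma=\Sigma_{nk_n}$. The sets $\Sigma_j$ decrease, so (9) bounds $\operatorname{tr}W,\dots,\operatorname{tr}W^n$ for every $W\in\Sigma^k$ with $k\le k_n$. Newton's identities then bound the coefficients of the characteristic polynomial of $W$, and hence $\rho(W)$. Thus the left side of (6) is strictly below a constant $r$ that depends only on $n$.

As in [15], define
$$\|x\|_\Sigma=\sup_{k\ge0}\ \sup_{W\in\Sigma^k}r^{-k}\|Wx\|.$$
This is a norm, and $\|Xx\|_\Sigma\le r\|x\|_\Sigma$ for $X\in\Sigma$. Let $\xi$ have the largest Euclidean length in its dual unit ball. Then $\|x\|_\Sigma\le\|\xi\|\|x\|$, so
$$|\xi^\top Xx|\le\|Xx\|_\Sigma\le r\|\xi\|\|x\|.$$
Set $\nu=\xi/\|\xi\|$. Since $C_q$ has a right inverse, $\nu^\top\phi_p$ is $K$-Lipschitz for all $p\in\mathbb P\cap V$.

Finally, we may restrict to the span of $\mathbb P$, where $V$ has codimension $m\le K$. Choose $p^1,\dots,p^m\in\mathbb P$ whose classes modulo $V$ form a maximal-volume basis. Let $a_i(p)$ be the corresponding linear coordinates. The linear map
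$$\Pi p=p-\sum_ia_i(p)p^i$$
sends $\mathbb P$ into $(m+1)(\mathbb P\cap V)$. Take $g_p=\nu^\top\phi_{\Pi p}$ and $U=\operatorname{span}\{\nu^\top\phi_{p^i}\}$. ∎

**Remark 1.** The space $U$ cannot be omitted. If $C=C_q=I$, every family of linear maps is stabilizable, however large the maps are.

**Remark 2.** A fixed $\mathcal C^1$ nominal model $\psi_0$ may be added to every $\phi_p$. Terms containing it have degree less than $k$ in the signs and drop out of (8), and $\nu^\top\psi_0$ is added to $U$. Hence the lower bounds below for stabilizable families also hold for balls and boxes with arbitrary centers.

### 3.3 Testing at several scales

Fix a finite signed measure $\lambda$ on $\mathbb Q$ and a smooth $\eta$, supported in the interior, with $\lambda(\eta)=1$. For a dyadic cube $S=z+2^{-j}\mathbb Q$ in $\mathbb Q$, put
$$\lambda_S(f)=\lambda\big(f(z+2^{-j}\,\cdot)\big),\qquad \eta_S(q)=\eta\big(2^j(q-z)\big).$$
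Let $\lambda_j(f)\in\mathbb R^{2^{jd}}$ collect the values $\lambda_S(f)$ at level $j$. In the setting of Theorem 2, let $H_j$ be the orthogonal projection onto $\lambda_j(U)^\perp$.

Call level $j$ *resolved* if $2^{jd}\ge2\dim U$ and $\mathcal E_s\le c_1\ell2^{-js}$, where $c_1$ is a small constant. The first condition holds for all $j\ge K$. A bound on the number of resolved levels therefore gives a lower bound on $\mathcal E_s$.

**Lemma 1.** Let $\mathcal J$ be a finite set of resolved levels of a stabilizable family. If $|\mathcal J|=1$, or if $s$ is not an integer, then
$$c\ell|\mathcal J|\le\mathsf E\max_{p\in\mathbb P}\Phi(g_p),\qquad \Phi(f):=\sum_{j\in\mathcal J}2^{j(s-d)}\sigma_j^\top H_j\lambda_j(f).$$

*Proof.* Let
$$f=c_0\ell\sum_{j\in\mathcal J}2^{-js}\sum_S\sigma_{j,S}\,\eta_S,$$
where the inner sum is over level $j$. For a small constant $c_0$ we have $\nu f\in\mathcal F_s(\ell)$. For one level this follows from disjointness of the supports. For $s=k+\alpha$ with $\alpha<1$, the increments of the $k$th derivatives over distance $t$ are controlled by $\sum_j2^{-j\alpha}\min(1,2^jt)\le Kt^\alpha$.

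The signs are independent, and $\lambda_S(\eta_{S'})$ is the Kronecker delta within each level. Hence
$$\mathsf E\,\Phi(f)=c_0\ell\sum_{j\in\mathcal J}2^{-jd}\operatorname{tr}H_j\ge c_0\ell|\mathcal J|/2.$$
By Theorem 2, $f=g_p+u+w$ with $p\in\mathbb P$, $u\in U$ and $\|w\|_\infty\le\mathcal E_s$. We have $\Phi(u)=0$, and Cauchy–Schwarz gives
$$|\Phi(w)|\le K\mathcal E_s\sum_{j\in\mathcal J}2^{js}\le Kc_1\ell|\mathcal J|.$$
Choose $c_1$ with $Kc_1\le c_0/4$. ∎

## 4 Learning over a ball

Linear changes of the coefficients can be absorbed in the basis functions. The unit ball therefore represents all radii and all ellipsoids.

**Theorem 3.** Let $\theta=1+d/2-s$. Let $\mathcal E^{\rm ball}$ be the infimum of $\mathcal E_s$ over all $N$ and all stabilizable families on the Euclidean unit ball. For $\ell\le\ell_0$:

(a) If $\theta>0$, then $c\,\ell^{1+s/\theta}\le\mathcal E^{\rm ball}\le K\ell^{1+s/\theta}$. For $s=1$ the order is $\ell^{1+2/d}$.

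(b) If $\theta=0$, then $e^{-K/\ell^a}\le\mathcal E^{\rm ball}\le e^{-c/\ell^a}$, where $a=1$ for odd $d$ and $a=2$ for even $d$.

(c) If $\theta<0$, then $\mathcal E^{\rm ball}=0$.

The lower bounds hold for all $\ell\le1$. The upper bounds use families with $\bar p_\star\mathfrak L_\psi\le\Lambda$. If $\ker C\not\subset\ker C_q$, part (a) also holds with "distinguishable" in place of "stabilizable".

*Proof. Lower bound for distinguishable families.* If $T$ is as in the definition of $D_\gamma$, its rows $T_i$ have norm at most one. Hence
$$\gamma M\le\mathsf E\Big\|\sum_i\sigma_iT_i\Big\|\le\sqrt M,\tag{10}$$
so $D_\gamma(\mathbb P)\le\gamma^{-2}$. The conclusion of Theorem 1 therefore requires $h^\theta\ge c\ell$. It fails when $h$ is a sufficiently small multiple of $\ell^{1/\theta}$, which gives $\mathcal E_s\ge c\ell^{1+s/\theta}$.

*Lower bounds for stabilizable families.* Write $q=(q_1,q')$, and use
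$$\lambda(f)=\int\big[2f(\tfrac12,q')-f(0,q')-f(1,q')\big]\,dq'.$$
The numbers $2^{j(1-d/2)}\lambda_S(f)$ are the coefficients of $\partial_1f$ against orthonormal Haar functions. Theorem 2 gives $\sum_k(\partial_1g_k)^2\le K$ pointwise. By Bessel's inequality,
$$\sum_jG_j\le K,\qquad G_j:=2^{j(2-d)}\sum_k\|\lambda_j(g_k)\|^2 .$$
On the ball, $\max_p\Phi(g_p)=\big(\sum_k\Phi(g_k)^2\big)^{1/2}$. Lemma 1 and Jensen's inequality yield
$$c\ell^2|\mathcal J|^2\le\sum_{j\in\mathcal J}2^{-2j\theta}G_j.\tag{11}$$

If $\theta>0$, taking one level in (11) shows that every resolved level satisfies $2^{j\theta}\le K/\ell$. This gives the lower bound in (a).

If $\theta=0$, each resolved level has $G_j\ge c\ell^2$, so there are at most $K/\ell^2$ of them. For odd $d$, the exponent $s$ is not an integer. We may then use all resolved levels together in (11), and their number is at most $K/\ell$. This gives the lower bounds in (b).

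*Upper bounds.* Let $\phi=b+\ell g$. Extend $g$ to a function of period three in each variable with Hölder norm at most $K$. By Jackson's theorem, it has de la Vallée Poussin means $v_j$, of degree at most $2^j$ in each variable, with $\|g-v_j\|_\infty\le K2^{-js}$. Set $v_{-1}=0$ and
$$Z=\sum_{j=0}^J2^{j\theta}.$$

The scalar basis consists of the constant $2$, which represents $b$, and one block for each $0\le j\le J$. Block $j$ contains the sines and cosines of degree at most $2^j$, multiplied by
$$a_j=K_1\ell\,2^{-js}\big(Z2^{-j\theta}\big)^{1/2}.$$
By Parseval's identity, representing $\ell(v_j-v_{j-1})$ in this block takes squared coefficient norm at most $KK_1^{-2}2^{j\theta}/Z$. For a large constant $K_1$, the function $b+\ell v_J$ thus has coefficients in the unit ball. Consequently,
$$\mathcal E_s\le K\ell2^{-Js},\qquad \mathfrak L_\psi^2\le K\sum_{j=0}^Ja_j^22^{j(d+2)}\le K\ell^2Z^2 .$$

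The family is certified when $Z\le c/\ell$. This permits $2^{J\theta}$ of order $1/\ell$ when $\theta>0$, and $J$ of order $1/\ell$ when $\theta=0$. When $\theta<0$, it permits every $J$.

It remains to improve the case $\theta=0$ with $d$ even. Here $s$ is an integer, so the Fourier coefficients of $g$, and hence those of $v_J$, satisfy $\sum_\omega(1+\|\omega\|)^{2s}\|\hat g(\omega)\|^2\le K$. Use the constant function and a single block of degree $2^J$, with weights $K\ell(1+\|\omega\|)^{-s}$. Then
$$\mathfrak L_\psi^2\le K\ell^2\sum_{\max_i|\omega_i|\le2^J}(1+\|\omega\|)^{-d}\le K\ell^2(J+1),$$
which permits $J$ of order $\ell^{-2}$. ∎

**Remark 3.** For $s=1$, the construction uses $O(\ell^{-2})$ basis functions. Any further enlargement of the basis improves the worst-case error by at most a constant factor.

**Remark 4.** Theorem 1 also applies to other norms. For the ball of the $r$-norm, $2\le r<\infty$, using the dual norm in (10) gives $\gamma M\le M^{1-1/r}$. Under the hypotheses of Theorem 1, this yields $\mathcal E_1\ge c\ell^{1+r/d}$. For the $1$-norm, $\gamma M\le\sqrt{2M\ln(2N)}$, so $\mathcal E_1\ge c\ell\big(\ell^2/\ln(2N)\big)^{1/d}$. Reducing the error then takes exponentially many basis functions.

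## 5 Learning over a box

A box has $D_\gamma=N$ for $\gamma\le1$, so Theorem 1 gives no floor independent of $N$. We use Theorem 2 together with a Sobolev inequality. The idea of summing random dyadic tests through such an inequality comes from [10]. The version below is a form of Kolyada's embedding [16], and is proved in the Appendix.

**Lemma 2.** Let $d=2$, and let $\lambda(f)$ be the mean of $f$ over the left half of $\mathbb Q$ minus its mean over the right half. For every $f\in\mathcal C^1(\mathbb Q)$,
$$\sum_{j\ge0}2^{-j}\|\lambda_j(f)\|\le K\int_{\mathbb Q}\|\nabla f\|.$$

**Theorem 4.** Let $\mathcal E^{\rm box}$ be the infimum of $\mathcal E_1$ over all $N$ and all stabilizable families on $[-1,1]^N$. For $\ell\le\ell_0$, we have $\mathcal E^{\rm box}=0$ if $d=1$, and
$$e^{-K/\ell}\le\mathcal E^{\rm box}\le e^{-c/\ell}\qquad\text{if }d\ge2.$$
The lower bound holds for all $\ell\le1$. The upper bounds use certified families.

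*Proof. Lower bound.* Apply Theorem 2, and restrict all functions to a two-dimensional face of $\mathbb Q$. Lemma 1 holds on this face with $d=2$, because its test functions extend to $\mathbb Q$ independently of the other variables.

The Lipschitz bound on $g_p$ for all $p\in[-1,1]^N$ gives $\sum_k\|\nabla g_k\|\le K$ pointwise. For each resolved level, Lemma 1 gives
$$c\ell\le2^{-j}\sum_k\mathsf E\big|\sigma_j^\top H_j\lambda_j(g_k)\big|\le2^{-j}\sum_k\|\lambda_j(g_k)\|.$$
By Lemma 2, the right sides sum over $j$ to at most $K$. There are thus at most $K/\ell$ resolved levels. Hence $\mathcal E_1\ge c\ell2^{-K/\ell}$, which is the required bound after enlarging $K$.

*Upper bounds.* We use a smooth version of the multiscale construction in [11, 12]. For $j\ge1$, take a smooth nonnegative partition of unity $\eta_{j,z}$ on $\mathbb Q$, indexed by $z\in2^{-j}\mathbb Z^d\cap\mathbb Q$. Choose it so that $\eta_{j,z}$ is supported within $2^{-j}$ of $z$ in each coordinate and $\sum_z\|\nabla\eta_{j,z}\|\le K2^j$. At level zero use the single function $1$, with $z=0$.

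Let $I_j\phi=\sum_z\phi(z)\eta_{j,z}$. Then $\|\phi-I_J\phi\|_\infty\le K\ell2^{-J}$, and
$$I_j\phi-I_{j-1}\phi=\sum_{z,z'}\big(\phi(z)-\phi(z')\big)\,\eta_{j,z}\,\eta_{j-1,z'} .$$
Whenever a product is nonzero, its coefficient has norm at most $K\ell2^{-j}$.

Take as scalar basis the constant $2$ and the nonzero functions $K\ell2^{-j}\eta_{j,z}\eta_{j-1,z'}$, $1\le j\le J$. The resulting box family has $N\le K2^{Jd}$ and contains $I_J\phi$. Each level contributes at most $K\ell$ to the Lipschitz constant of any model. The family is therefore certified for $J\le c/\ell$.

For $d=1$, write $z_i=i2^{-J}$ and
$$I_J\phi=\phi(0)+\sum_{i\ge1}\big(\phi(z_i)-\phi(z_{i-1})\big)r_i,\qquad r_i=\sum_{k\ge i}\eta_{J,z_k}.$$
The derivatives of the $r_i$ have bounded overlap, so $\sum_i|r_i'|\le K2^J$. With the basis $2$ and $\ell2^{-J}r_i$, all models are $K\ell$-Lipschitz. The family is certified for every $J$. ∎

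**Remark 5.** The same construction gives a converse to Theorem 1 for every $\mathbb P$, when $s=1$. Suppose that $D_\gamma(\mathbb P)\ge K2^{Jd}$ with $\gamma=K\ell J$. Using $Tp/\gamma$ as the box coefficients gives a certified family on $\mathbb P$ with $\mathcal E_1\le K\ell2^{-J}$. So Theorem 1 is tight up to a logarithmic factor in $\gamma$, and this factor is absent for $d=1$.

**Remark 6.** The floors depend on the stated requirements, and there are three ways to avoid them for small $\ell$.

1. *Couple the coefficients.* Use $\sum_zp_z\eta_{J,z}$, with bounded $p_z$ and $\|p_z-p_{z'}\|\le\ell2^{-J}$ for adjacent nodes. Since $\sum_z\nabla\eta_{J,z}=0$, all models are $K\ell$-Lipschitz, and $\mathcal E_1\le K\ell2^{-J}$.
2. *Use measured arguments directly.* If $q_1,\dots,q_{d-1}$ are measured, multiply the one-dimensional basis in $q_d$ by a partition of unity in the other variables. This box family is distinguishable and arbitrarily accurate. By Theorem 3(a), there is no such family on a ball when $q_d$ is unmeasured.
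3. *Certify only the true plant.* If $\phi$ itself is known to be $\Lambda$-Lipschitz, (4) gives Proposition 1(a) for any $\phi_p$. This replaces the coefficient assumption of [1], and gives no guarantee when the plant is another member of the family.

## 6 Numerical Example

The initial design for the benchmark in [1] uses $\bar p_\star=10^{-2}$ and admits $\mathfrak L_\psi\le4.332$. Consider any scalar basis satisfying these bounds on $[-5,5]^2$, the domain used there for redesign. All models in the coefficient ball are $\Lambda$-Lipschitz, with $\Lambda=0.04332$. Let the unknown function range over the $\ell$-Lipschitz functions with $\ell=\Lambda/2$, and let $\varepsilon$ be the worst-case approximation error.

Divide the $6\times6$ grid of spacing two into 18 adjacent pairs. Assign the values $\ell$ and $-\ell$ to each pair, in either order. Every assignment extends to an $\ell$-Lipschitz function. Argument (10) gives
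$$18(2\ell-2\varepsilon)\le2\Lambda\sqrt{18},\qquad\text{so}\qquad \varepsilon\ge0.528\,\ell>0.0114 .$$

The constant model $\phi(0)$ already has error at most $5\sqrt2\,\ell$. No admissible basis improves on that guarantee by a factor of 14, although the plant uses only half of the certified Lipschitz margin. This statement concerns the class of nonlinearities, and not the particular polynomial in the benchmark.

## 7 Conclusions

We determined how accurate a fixed basis expansion can be when its coefficients fill a ball or a box and every model must admit a stabilizing constant gain. For small Lipschitz nonlinearities, the best error is polynomial in the Lipschitz constant for a ball. For a box with at least two arguments, it is exponentially small but positive. A simple Lipschitz certificate already attains these orders, so removing the floors requires a different coefficient set or a different safety requirement.

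For the ball, one unmeasured argument makes the floor unavoidable whenever all models have globally convergent observers, of any structure. Whether the same is true for a box with two unmeasured arguments remains open.

## Appendix: Proof of Lemma 2

Let $\mathcal N(f)$ be any finite partial sum of the left side. It is a seminorm that vanishes on constants. By $\mathcal C^1$ approximation, we may assume that $f$ is smooth.

First, let $\Gamma$ be a smooth simple curve of length $a$ that is closed or joins two boundary points of the square. Let $E$ be either of the two parts into which it divides the square. We have $|\lambda_S(1_E)|\le1$, and $\lambda_S(1_E)=0$ unless $\Gamma$ meets $S$. Put $h=2^{-j}$.

- If $h\le a$, the curve meets at most $Ka/h$ squares. This level contributes at most $K\sqrt{ah}$.
- If $h>a$, it meets at most $K$ squares. In each, the relative isoperimetric inequality shows that $E\cap S$ or $S\setminus E$ has area at most $Ka^2$. Thus $|\lambda_S(1_E)|\le Ka^2/h^2$, and this level contributes at most $Ka^2/h$.

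Summing the two geometric series gives $\mathcal N(1_E)\le Ka$.

Now apply Sard's theorem to $f$ and to its restrictions to the sides. For almost every $t$, the set $\{f=t\}$ is a finite disjoint union of curves $\Gamma$ of the above kind. Let $E_\Gamma$ be the part into which $\nabla f$ points along $\Gamma$. The function $1_{\{f>t\}}-\sum_\Gamma1_{E_\Gamma}$ is locally constant off these curves and has no jump across them, so it is constant almost everywhere.

The layer-cake and coarea formulas now give
$$\mathcal N(f)\le\int\mathcal N\big(1_{\{f>t\}}\big)\,dt\le K\int\operatorname{length}\{f=t\}\,dt=K\int_{\mathbb Q}\|\nabla f\|.$$
The constant does not depend on the partial sum, which completes the proof. ∎
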